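\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathrm d}
\newcommand{\mm}{\,\|\,}
\newcommand{\Ren}{\mathcal R}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\Hv}{\mathsf H^{v}}
\newcommand{\Nor}{\mathsf N}
\newcommand{\CPI}{C_{\mathsf{PI}}}
\newcommand{\CLOI}{C_{\mathsf{LOI}}}
\newcommand{\Dir}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
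\allowdisplaybreaks

\begin{document}

\title{A Square-Root Law for the Underdamped Langevin Diffusion,\\ from Poincar\'e to Log-Sobolev}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Momentum is known to speed up the Langevin diffusion on a log-concave target, in that the Poincar\'e or log-Sobolev constant in the convergence rate is replaced by its square root. We show that these results are instances of a law which involves no functional inequality. For every smooth log-concave target, every initialization and every time $T$, the underdamped diffusion with friction $1/T$ removes as much R\'enyi divergence in time $T$ as the overdamped diffusion does in time $T^2$, and no target-preserving process with Gaussian velocities removes more. Both statements hold up to constants depending only on the R\'enyi order. Under a Lata\l{}a--Oleszkiewicz inequality, momentum therefore also takes the square root of the polynomial dependence on the initial divergence $R$. In the Poincar\'e case, the mixing time bound falls from $\sqrt{\CPI}\,R$ to the optimal $\sqrt{\CPI R}$. The convergence guarantees extend to non-log-concave targets under a lower bound on the Hessian alone.
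\end{abstract}

\section{Introduction}

Two diffusions underlie most gradient-based samplers for a density $\pi\propto\exp(-V)$ on $\R^d$. The first is the overdamped Langevin diffusion
\begin{align}\label{eq:LD}\tag{$\mathsf{LD}$}
\D x_t=-\nabla V(x_t)\,\D t+\sqrt2\,\D B_t\,.
\end{align}
The second is the underdamped Langevin diffusion, which has a velocity $v_t$ and a friction $\gamma>0$:
\begin{align}\label{eq:ULD}\tag{$\mathsf{ULD}$}
\D x_t=v_t\,\D t\,,\qquad \D v_t=-\nabla V(x_t)\,\D t-\gamma v_t\,\D t+\sqrt{2\gamma}\,\D B_t\,.
\end{align}
Its stationary law is $\Pi=\pi\otimes\Nor$, where $\Nor$ is the standard Gaussian measure. How much does the velocity help? In convex optimization, Nesterov's dynamics reach in time $T$ the worst-case guarantee that gradient flow reaches in time $T^2$~\cite{SBC}. We prove a counterpart for sampling that holds separately for each target and each initialization.

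\paragraph{Convergence under functional inequalities.}
Building on~\cite{VW}, Chewi, Erdogdu, Li, Shen and Zhang~\cite{CELSZ} analyzed~\eqref{eq:LD} and its discretization under the Lata\l{}a--Oleszkiewicz inequalities (LOI). This family is indexed by $\alpha\in[1,2]$, and its endpoints are the Poincar\'e inequality (PI) and the log-Sobolev inequality (LSI). For $\alpha<2$, they showed that an initial R\'enyi divergence $R$ is dissipated in time of order $\CLOI R^{2/\alpha-1}$. The first direction they proposed for future work was to treat underdamped dynamics.

The two endpoints have been studied for log-concave targets. Cao, Lu and Wang~\cite{CLW} proved that~\eqref{eq:ULD} converges in $\chi^2$ at rate $1/\sqrt{\CPI}$. Lu~\cite{Lu} obtained the rate $1/\sqrt{C_{\mathsf{LSI}}}$ in KL divergence, and Li and Lu~\cite{LiLu} extended it to R\'enyi divergences. These results take the square root of the constant but leave the dependence on $R$ as it was. Since $R$ is typically of order $d$, they show no benefit from momentum for a well-conditioned target with exponential tails: the bounds for both diffusions are of order $d$.

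\paragraph{Comparing the two diffusions directly.}
We bound the progress of~\eqref{eq:ULD} by the progress that~\eqref{eq:LD} would make from the same initialization, in the same divergence. Functional inequalities enter only afterwards, through what is known about~\eqref{eq:LD}. The comparison also identifies the right friction, which depends on how far the process is from equilibrium.

\paragraph{Related work and the origin of the techniques.}
That lifting a reversible chain gains at most a square root goes back to~\cite{CLP}. Eberle and L\"orler~\cite{EL} proved this for relaxation times of second-order lifts of diffusions, and showed that it is attained for convex potentials. Our converse is a non-linear version of their bound. Entropic convergence of~\eqref{eq:ULD} without convexity is classical when the Hessian is bounded on both sides~\cite{Vil09}. The discretization of~\eqref{eq:ULD} was analyzed under a PI in~\cite{ZCLBE}. For Hamiltonian and piecewise deterministic samplers, see~\cite{Mitra,LuLuo}.

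Two of our tools are borrowed. Lemma~\ref{lem:virial} is in substance the Wasserstein acceleration estimate of~\cite{Lu,LiLu}, here with an arbitrary comparison measure and without convexity. Passing from entropy to R\'enyi divergence along a forward--backward interpolation is also the strategy of~\cite{LiLu}. We give full proofs of the versions we need. The comparison principle, its converse and the resulting dependence on $R$ are, to our knowledge, new.

\subsection{Contributions}

\paragraph{A square-root law.}
Let $\Delta_q(t)$ be the amount by which a process lowers the order-$q$ R\'enyi divergence to $\pi$ in time $t$, from a given initialization. For convex $V$, Theorems~\ref{thm:comparison} and~\ref{thm:converse} give
\begin{align*}
\frac cq\,\Delta_q^{\mathsf{LD}}(T^2)\;\le\;\Delta_q^{\mathsf{ULD},\,\gamma=1/T}(T)\;\le\;\sup_{\text{lifts}}\Delta_q^{\mathrm{lift}}(T)\;\le\;32q\,\Delta_q^{\mathsf{LD}}(T^2)
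\end{align*}
for all $T>0$ and $q\ge1$, where $c>0$ is universal. A lift is any process, Markov or not, whose position and velocity have law $\Pi$ in equilibrium. The first inequality holds without convexity if $\nabla^2V\succeq-T^{-2}I_d$.

\paragraph{Rates from Poincar\'e to log-Sobolev.}
We deduce convergence of~\eqref{eq:ULD} in every R\'enyi divergence of finite order under any LOI (Corollary~\ref{cor:loi} and Table~\ref{tab:time}). For every individual log-concave target, the mixing time of~\eqref{eq:ULD} is the square root of that of~\eqref{eq:LD} up to factors of $\ln R$, and no lift does better (Theorem~\ref{thm:mixing}).

\begin{table}[h]
\centering
\begin{tabular}{llccc}
\hline
Source & Process & PI & LOI, $1<\alpha<2$ & LSI\\
\hline
\rule{0pt}{2.6ex}\cite{VW,CELSZ} & \ref{eq:LD} & $CR$ & $CR^{2/\alpha-1}$ & $C\ln R$\\
\cite{CLW,LiLu} & \ref{eq:ULD} & $\sqrt C\,R$ & $\sqrt C\,R$ & $\sqrt C\ln R$\\
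\textbf{Corollary~\ref{cor:loi}} & \ref{eq:ULD} & $\sqrt{CR}$ & $\sqrt{CR^{2/\alpha-1}}$ & $\sqrt C\ln R$\\
\hline
\end{tabular}
\caption{Time to bring $\Ren_2$ from $R\ge2$ down to a constant, for a log-concave target satisfying the indicated inequality with constant $C$. Factors depending on $\alpha$ are omitted. The powers of $R$ in the last row are optimal among all lifts.}\label{tab:time}
\end{table}

\paragraph{Guarantees for algorithms.}
Corollary~\ref{cor:alg} gives R\'enyi guarantees for underdamped Langevin Monte Carlo under an LOI and a Lipschitz gradient, without convexity or dissipativity. It also gives a high-accuracy guarantee through the simulation method of~\cite{CCRZ}. These discretizations keep only part of the continuous-time speed-up.

\subsection{Notation and organization}

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $\widetilde O$ hides logarithmic factors. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the norm of $L^p(\pi)$ or $L^p(\Pi)$. We set $\Dir(f)=\E_\pi|\nabla f|^2$ and $\FI(\rho)=\E_\rho|\nabla\ln\frac{\D\rho}{\D\pi}|^2$, and $W_2$ is the quadratic Wasserstein distance. A law $\nu$ on $\R^{2d}$ has position marginal $\nu^x$ and \emph{velocity entropy}
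\[
\Hv(\nu):=\KL(\nu\mm\nu^x\otimes\Nor)=\KL(\nu\mm\Pi)-\KL(\nu^x\mm\pi)\,.
\]
The semigroups of~\eqref{eq:LD} and~\eqref{eq:ULD} are $S_t$ and $P_t$, and $P_t^*$ is the adjoint in $L^2(\Pi)$.

Section~\ref{sec:background} collects background on~\eqref{eq:LD}. The main results are in Section~\ref{sec:results} and their applications in Section~\ref{sec:apps}. Section~\ref{sec:overview} outlines the argument, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} lists open questions.

\section{Functional inequalities and the overdamped diffusion}\label{sec:background}

We assume throughout that $V$ is $C^\infty$, that $V(x)\to\infty$ as $|x|\to\infty$, and that $\E_\pi[|x|^2+|\nabla V|^2]<\infty$. These conditions are qualitative. The only quantitative standing assumption is
\begin{align}\label{eq:semi}
\nabla^2V\succeq-\beta I_d\qquad\text{for some }\beta\ge0\,,
\end{align}
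so $\beta=0$ is the log-concave case. Neither diffusion explodes. The stationary process~\eqref{eq:ULD} is invariant under reversing time and flipping the velocity, so $P_t^*$ is $P_t$ conjugated by $v\mapsto-v$.

For $q>1$ let $\Ren_q(\mu\mm\pi)=\frac1{q-1}\ln\|\frac{\D\mu}{\D\pi}\|_q^q$ and $q'=\frac q{q-1}$, and let $\Ren_1=\KL$. These divergences do not increase when a Markov kernel is applied to both arguments. The Donsker--Varadhan inequality, applied to $q\ln\frac{\D\mu}{\D\pi}$, gives
\begin{align}\label{eq:DV}
\KL(\nu\mm\pi)-q'\,\KL(\nu\mm\mu)\le\Ren_q(\mu\mm\pi)
\end{align}
for any three probability measures for which the left-hand terms are finite.

\subsection{Lata\l{}a--Oleszkiewicz inequalities and the spectral profile}

The Poincar\'e constant $\CPI$ is the least constant such that $\var_\pi f\le\CPI\,\Dir(f)$ for all locally Lipschitz $f\in L^2(\pi)$. The LOI of order $\alpha\in[1,2]$~\cite{LO} asks that, for all such $f$,
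\begin{align}\label{eq:LOI}\tag{$\mathsf{LOI}$}
\|f\|_2^2-\|f\|_p^2\le\CLOI\,(2-p)^{2-2/\alpha}\,\Dir(f)\qquad\text{for all }p\in[1,2)\,.
\end{align}
The case $p=1$ shows that $\CPI\le\CLOI$. To obtain statements that are sharp for each target, we use the \emph{spectral profile}~\cite{GMT}, on a logarithmic scale:
\[
\Lambda(k):=\inf\bigl\{\Dir(\psi)\;:\;\psi\ge0\text{ locally Lipschitz},\ \|\psi\|_2=1,\ \pi(\psi>0)\le e^{-k}\bigr\}\,.
\]
It is non-decreasing in $k$. The following facts are standard.

\begin{lemma}\label{lem:profile}
\begin{enumerate}
\item Under~\eqref{eq:LOI}, $\Lambda(k)\ge k^{2-2/\alpha}/(3\CLOI)$ for all $k\ge1$.
\item $\CPI\le1/\Lambda(\ln2)\le2\CPI$.
\item If $r(t)=\Ren_2(\mu S_t\mm\pi)$ and $r(0)<\infty$, then $r'(t)\le-\Lambda(r(t)-\ln4)$ whenever $t>0$ and $r(t)>\ln4$.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1, take $p=2-1/k$. By H\"older's inequality, an admissible $\psi$ has $\|\psi\|_p^2\le e^{-k(2/p-1)}\le e^{-1/2}\le2/3$. For the first inequality in 2, apply the definition of $\Lambda(\ln2)$ to the positive and negative parts of $f$ minus its median. For the second, an admissible $\psi$ has variance at least $1/2$. For 3, let $h$ be the density of $\mu S_t$ with respect to $\pi$, and let $\psi=(h-e^r/4)_+$. Then $\pi(\psi>0)\le4e^{-r}$ and $\|\psi\|_2^2\ge e^r/2$, while $r'=-2e^{-r}\Dir(h)\le-2e^{-r}\Dir(\psi)$.
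\end{proof}

\subsection{Gradient flow estimates}

The diffusion~\eqref{eq:LD} is the Wasserstein gradient flow of $\KL(\cdot\mm\pi)$, and we use the following classical consequences~\cite{OV,AGS,BGL}. Let $\rho$ and $\sigma$ have bounded densities with respect to $\pi$, and put
\[
\delta_\rho(t):=\KL(\rho\mm\pi)-\KL(\rho S_t\mm\pi)=\int_0^t\FI(\rho S_r)\,\D r\,.
\]
The flow has speed $\sqrt{\FI}$, and $e^{-2\beta t}\,\FI(\rho S_t)$ is non-increasing. Hence
\begin{align}
W_2^2(\rho,\rho S_t)&\le t\,\delta_\rho(t)\,,\label{eq:length}\\
\delta_\rho(t)&\le e^{2\beta t}\,(t/s)\,\delta_\rho(s)\qquad\text{for }0<s\le t\,.\label{eq:concave}
\end{align}
When $\beta=0$, the evolution variational inequality and the HWI inequality give
\begin{align}
\KL(\rho S_t\mm\pi)&\le\KL(\sigma\mm\pi)+W_2^2(\rho,\sigma)/(2t)\,,\label{eq:EVI}\\
\KL(\rho\mm\pi)&\le\KL(\sigma\mm\pi)+W_2(\rho,\sigma)\sqrt{\FI(\rho)}\,.\label{eq:HWI}
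\end{align}
Finally, a solution of $\partial_s\rho_s+\dv(\rho_su_s)=0$ has $W_2$-speed at most $\|u_s\|_{L^2(\rho_s)}$~\cite[Theorem 8.3.1]{AGS}. For a random absolutely continuous path with $(x_s,\dot x_s)\sim\nu_s$, we may take $u_s=\E[\dot x_s\mid x_s=\cdot]$. A law with mean $m$ has KL divergence at least $|m|^2/2$ from $\Nor$, so
\begin{align}\label{eq:speed}
W_2(\nu_0^x,\nu_t^x)\le\int_0^t\sqrt{2\,\Hv(\nu_s)}\,\D s\,.
\end{align}

\section{Main results on the underdamped diffusion}\label{sec:results}

\subsection{Comparison with the overdamped diffusion}

\begin{theorem}\label{thm:comparison}
There is a universal constant $c\in(0,1)$ with the following property. Let $q\in[1,\infty)$, and let $\gamma,T>0$ satisfy $\gamma T\le1$ and $\beta T^2\le1$. Let $\mu_0$ be any law on $\R^{2d}$ with $\Ren_q(\mu_0\mm\Pi)<\infty$, and let $\mu_T=\mu_0P_T$. Then
\[
\Ren_q(\mu_T\mm\Pi)\le(1-\eta)\,\Ren_q(\mu_0\mm\Pi)+\eta\,\Ren_q(\mu_0^xS_{T^2}\mm\pi)\,,\qquad\eta=\frac{c\,\gamma T}q\,.
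\]
\end{theorem}

No functional inequality and no upper bound on $\nabla^2V$ is assumed. To see what the theorem gives, let $V$ be convex, let $\gamma=1/T$, and let $R=\Ren_2(\mu_0\mm\Pi)\ge2$. Under a PI,~\eqref{eq:LD} lowers $\Ren_2$ at speed at least $1/\CPI$ while $\Ren_2\ge1$. Therefore
\[
\Ren_2(\mu_T\mm\Pi)\le R-\frac c2\,\min\Bigl\{\frac R2,\ \frac{T^2}{\CPI}\Bigr\}\,.
\]
Far from equilibrium, the $\chi^2$ divergence thus falls by a factor $\exp(-\Omega(T^2/\CPI))$, which is faster than exponential in $T$.

\subsection{A converse for all lifts}

A \emph{lift} of $\pi$ is a random absolutely continuous path $(x_t)_{t\ge0}$ such that $(x_t,\dot x_t)\sim\Pi$ for almost every $t$. To start the lift from $\mu\ll\pi$, we reweight its law by $\frac{\D\mu}{\D\pi}(x_0)$. We write $\mu\mathsf K_t$ for the resulting law of $x_t$. Examples include~\eqref{eq:ULD} with any friction schedule, exact Hamiltonian Monte Carlo with any integration times, and the bouncy particle and zigzag samplers with Gaussian velocities. In each case the initial velocity is an independent standard Gaussian.

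\begin{theorem}\label{thm:converse}
Let $V$ be convex, $q\in[1,\infty)$ and $T>0$. For every lift and every $\mu$ with $\Ren_q(\mu\mm\pi)<\infty$,
\[
\Ren_q(\mu\mm\pi)-\Ren_q(\mu\mathsf K_T\mm\pi)\le32q\,\bigl\{\Ren_q(\mu\mm\pi)-\Ren_q(\mu S_{T^2}\mm\pi)\bigr\}\,.
\]
\end{theorem}

Together with Theorem~\ref{thm:comparison} for $\mu_0=\mu\otimes\Nor$ and $\gamma=1/T$, this is the square-root law of the introduction.

\subsection{Convergence under a functional inequality}

For a friction $\gamma$ and a time scale $\tau$, define
\[
\ell(\gamma,\tau):=\frac{1+(\gamma^2+\beta)\,\tau^2}\gamma\,.
\]
A \emph{stage at scale $\tau$} runs~\eqref{eq:ULD} with some constant friction $\gamma>0$ for time at least $(112/c)\,\ell(\gamma,\tau)$, where $c$ is the constant of Theorem~\ref{thm:comparison}. Different stages may use different frictions. The shortest stage uses
\begin{align}\label{eq:bestfriction}
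\gamma=\sqrt{\tau^{-2}+\beta}\,,\qquad\text{for which}\qquad\ell(\gamma,\tau)=2\gamma\tau^2\le2\,(\tau+\sqrt\beta\,\tau^2)\,.
\end{align}

\begin{theorem}\label{thm:profile}
Let $q\ge2$, $\varepsilon\in(0,1/2]$ and $\Ren_q(\mu_0\mm\Pi)\le R$. Put $K=q\,(R+\ln(4/\varepsilon))$ and $J=\lfloor\log_2K\rfloor$. Choose finite time scales with $\tau_{\mathsf{PI}}^2\ge\CPI$ and $\tau_j^2\ge2^j/\Lambda(2^j)$ for $0\le j\le J$. Starting from $\mu_0$, run stages at the scales
\[
\tau_J,\dots,\tau_1,\tau_0,\qquad\underbrace{\tau_{\mathsf{PI}},\dots,\tau_{\mathsf{PI}}}_{\lceil\ln(1/\varepsilon)\rceil\text{ times}},\qquad\tau_0,\tau_1,\dots,\tau_J\,.
\]
Then the final law $\mu_{\mathrm{out}}$ satisfies $\Ren_q(\mu_{\mathrm{out}}\mm\Pi)\le\varepsilon$.
\end{theorem}

Under~\eqref{eq:LOI}, Lemma~\ref{lem:profile} allows $\tau_j^2=3\CLOI\,2^{j(2/\alpha-1)}$ and $\tau_{\mathsf{PI}}^2=\CLOI$. Summing~\eqref{eq:bestfriction} over the stages gives the following.

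\begin{corollary}\label{cor:loi}
Assume~\eqref{eq:LOI}, and let $q,\varepsilon,R,K$ be as in Theorem~\ref{thm:profile}. With the frictions~\eqref{eq:bestfriction}, the diffusion~\eqref{eq:ULD} reaches $\Ren_q\le\varepsilon$ in time
\[
O\Bigl(\sqrt{\CLOI}\,\Bigl\{\frac{K^{1/\alpha-1/2}-1}{1/\alpha-1/2}+\ln\frac1\varepsilon\Bigr\}+\sqrt\beta\,\CLOI\,\Bigl\{\frac{K^{2/\alpha-1}-1}{2/\alpha-1}+\ln\frac1\varepsilon\Bigr\}\Bigr)\,.
\]
For $\alpha=2$, both fractions are read as $\ln K$.
\end{corollary}

For convex $V$, the bound is $O(\sqrt{\CPI}\,\{\sqrt K+\ln(1/\varepsilon)\})$ under a PI. Under an LSI it is $O(\sqrt{C_{\mathsf{LSI}}}\ln(K/\varepsilon))$, which recovers the mixing time of~\cite{LiLu}. For non-convex $V$, the second term is not accelerated. This is consistent with~\cite{ZS}, which shows that sampling under an LSI alone requires a number of queries linear in the condition number.

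\begin{remark}
For convex $V$, the friction need not be tuned to the target. Let $n\lesssim\ln(K/\varepsilon)$ be the number of stages in Theorem~\ref{thm:profile}, let $\tau$ be their largest scale, and put $b=224n/c$. Use friction $b\,2^{-i}$ on the time interval $[2^i,2^{i+1})$ for $i\ge0$, a dyadic form of Nesterov's $1/t$ damping. Once $2^i\ge b\tau$, this interval contains $n$ stages at scale $\tau$. So accuracy $\varepsilon$ is reached by time $O(1+\tau\ln(K/\varepsilon))$, without knowledge of $\tau$.
\end{remark}

\subsection{Mixing times of individual targets}

For $R\ge1$, the mixing time of a process is the infimum of the times at which its position satisfies $\Ren_2(\cdot\mm\pi)\le1/4$ for every initialization $\mu$ with $\Ren_2(\mu\mm\pi)\le R$. We denote it by $t_{\mathsf{LD}}(R)$ for~\eqref{eq:LD}. We write $t_{\mathsf{ULD}}(R)$ for its infimum over constant frictions, and $t_{\mathrm{lift}}(R)\le t_{\mathsf{ULD}}(R)$ for its infimum over all lifts.

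\begin{theorem}\label{thm:mixing}
Assume $\CPI<\infty$, and let $\tau_*^2=\sup_{\ln2\le k\le R}k/\Lambda(k)$. Then
\[
\tau_*^2\lesssim t_{\mathsf{LD}}(R)\lesssim\tau_*^2\ln(2R)\,,\qquad t_{\mathsf{ULD}}(R)\lesssim(\tau_*+\sqrt\beta\,\tau_*^2)\ln(2R)\,.
\]
If $V$ is convex, then also $t_{\mathrm{lift}}(R)\ge\tau_*/16$, and consequently
\[
\sqrt{t_{\mathsf{LD}}(R)/\ln(2R)}\;\lesssim\;t_{\mathrm{lift}}(R)\;\le\;t_{\mathsf{ULD}}(R)\;\lesssim\;\sqrt{t_{\mathsf{LD}}(R)}\,\ln(2R)\,.
\]
\end{theorem}

\section{Applications}\label{sec:apps}

\subsection{Sampling algorithms}

Underdamped Langevin Monte Carlo (ULMC) with step size $h$ replaces $\nabla V(x_t)$ in~\eqref{eq:ULD} by $\nabla V(x_{\lfloor t/h\rfloor h})$~\cite{CCBJ}. Each step is an explicit Gaussian update and costs one gradient.

\begin{corollary}\label{cor:alg}
Assume~\eqref{eq:LOI} and that $\nabla V$ is $L$-Lipschitz, and take $\beta\le L$ in~\eqref{eq:semi}. Fix $q\ge2$ and $\varepsilon\in(0,1/2]$. Initialize at $\mu\otimes\Nor$, where $\Ren_{2q}(\mu\mm\pi)\le R$ and $R\ge1$, and put $\mathfrak t=\CLOI R^{2/\alpha-1}$.
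\begin{enumerate}
\item With a suitable constant friction and step size, ULMC reaches $\Ren_q(\cdot\mm\pi)\le\varepsilon$ in
\[
\widetilde O_q\bigl(L\mathfrak t\,(1+\beta\mathfrak t)^{1/2}\,(d+R)^{1/2}/\varepsilon^{1/2}\bigr)\quad\text{iterations}\,.
\]
\item The simulation method of~\cite{CCRZ} reaches total variation distance $\varepsilon$ from $\pi$ with
\[
\widetilde O\bigl((L\mathfrak t)^{2/3}\,(1+\beta\mathfrak t)^{1/3}\,(d+R)^{1/3}\bigr)\quad\text{gradient queries}\,,
\]
where the dependence on $1/\varepsilon$ is polylogarithmic.
\end{enumerate}
\end{corollary}

A Gaussian centered at a minimizer typically gives $R=\widetilde O(d)$~\cite[Appendix A]{CELSZ}. If $L,\CLOI=O(1)$, part 1 is then $\widetilde O(d^{3/\alpha-1}/\sqrt\varepsilon)$ without convexity, compared with $\widetilde O(d^{4/\alpha-1}/\varepsilon)$ for Langevin Monte Carlo in~\cite[Theorem 7]{CELSZ}.

For log-concave targets, write $\kappa=L\CPI$. Part 1 gives $\widetilde O(\kappa d^{3/2}/\sqrt\varepsilon)$, compared with $\widetilde O(\kappa^2d^2/\varepsilon)$ in~\cite[Theorem 6]{CELSZ}. Part 2 gives $\widetilde O(\kappa^{2/3}d)$. The previous bound for the same method is $\widetilde O(\kappa^{2/3}d^{4/3})$, in the stronger divergence $\Ren_{3/2}$~\cite[Theorem 3.2]{CCRZ}. The sampler of~\cite{Guo}, which does not need convexity, uses $O_\zeta(\kappa d\,(\kappa d/\varepsilon)^\zeta)$ queries for every $\zeta>0$.

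\subsection{Examples}

\begin{example}[the power of $R$ is optimal]
Let $V(x)=(1+x^2)^{\alpha/2}$ on $\R$. It is convex, and $\pi$ satisfies~\eqref{eq:LOI} with $\CLOI=O(1)$, being a bounded perturbation of the model example of~\cite{LO}. For $k\ge1$, take a tent function of width $k^{1/\alpha-1}$ placed at a large constant multiple of $k^{1/\alpha}$. Its support has measure at most $e^{-k}$, and $V$ oscillates by $O(1)$ on it. Hence $\Lambda(k)\lesssim k^{2-2/\alpha}$, and Theorem~\ref{thm:mixing} gives $t_{\mathrm{lift}}(R)\gtrsim R^{1/\alpha-1/2}$.
\end{example}

\begin{example}[a well-conditioned target started at its mode]
The speed-up also occurs from the usual Gaussian initialization. Let $\psi$ be smooth, with $\psi=0$ on $(-\infty,0]$, $0\le\psi''\le1$, and $\psi''=1$ on $[1,\infty)$. For large $d=n+1$ and $(y,z)\in\R\times\R^n$, let
\[
V(y,z)=\frac{|z|^2}2+\sum_{i=1}^n\psi\Bigl(z_i-\frac yn\Bigr)+\psi(y-n)\,.
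\]
Then $0\preceq\nabla^2V\preceq4I_d$, and $V$ is minimized at the origin.

The $y$-marginal has potential $nF(y/n)+\psi(y-n)$, where $F(s)=-\ln\int e^{-u^2/2-\psi(u-s)}\,\D u$ is convex and strictly decreasing. The slope of this potential is at most $F'(1)<0$ for $y\le n$, at least $1$ for $y\ge n+O(1)$, and bounded in between. So $\E_\pi(y-n)^2=O(1)$, and this log-concave marginal has Poincar\'e constant $O(1)$~\cite{Bob}. Given $y$, the law of $z$ is $1$-strongly log-concave, so $\var(\partial_yV\mid y)\le1/n$. The law of total variance and the identity $\partial_y\E[f\mid y]=\E[\partial_yf\mid y]-\cov(f,\partial_yV\mid y)$ now give $\CPI=O(1)$.

Start from $\mu=\mathcal N(0,I_d/4)$. Since $V(x)\le2|x|^2$ and $\int e^{-V}\le e^{O(d)}$, we have $\frac{\D\mu}{\D\pi}\le e^{O(d)}$. To reach $\Ren_2\le1$, the mean of $y$ must move by $d-O(1)$. By~\eqref{eq:length},~\eqref{eq:LD} needs time $\Omega(d)$. By~\eqref{eq:speed}, every lift needs time $\Omega(\sqrt d)$, and Corollary~\ref{cor:loi} attains $O(\sqrt d)$.

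With constant friction $\gamma$, entropy dissipation gives $\gamma\int_0^t\Hv(\mu_s)\,\D s\le\KL(\mu\mm\pi)$, so~\eqref{eq:speed} forces $t\gtrsim\gamma d$. The friction $\gamma\asymp1/\sqrt{\CPI}$ that optimizes the rate of~\cite{CLW} therefore gives no speed-up here.
\end{example}

\section{Technical overview}\label{sec:overview}

\subsection{Why an argument based on the spectral gap is not enough}

The usual $L^2$ theory of hypocoercivity uses the friction only through the spectral gap of the velocity dynamics. It therefore treats~\eqref{eq:ULD} in the same way as Hamiltonian dynamics with complete velocity refreshment at rate $\gamma$. With probability $1/e$, the latter process has no refreshment before time $1/\gamma$, so $\Ren_2(\cdot\mm\Pi)$ falls by at most $2$ in that time. We need it to fall by a constant fraction of its value, however large that is. This requires the log-Sobolev inequality of the Gaussian velocity, although $\pi$ need not satisfy one.

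\subsection{Comparing the diffusions along a tilted process}

Equality holds in~\eqref{eq:DV} for the tilted measure $\nu\propto(\frac{\D\mu}{\D\pi})^q\,\pi$, which is the change of measure used in~\cite{CELSZ}. We apply this tilt at time $T$ to the whole path, and obtain a process with marginals $\nu_s$. Along it, the left-hand side of~\eqref{eq:DV} decreases at rate at least $\gamma a(s)/q$. The quantity $a(s)$ controls both the velocity entropy of $\nu_s$ and the extra force produced by the tilt.

If $a$ is small, the velocities are nearly Gaussian, so by~\eqref{eq:speed} the position marginal hardly moves. On the other hand, a law with nearly Gaussian velocities accelerates towards every nearby measure $\sigma$ of lower KL divergence. These two facts are compatible only if no such $\sigma$ is much better than $\nu_0^x$. We take $\sigma$ to be the overdamped evolution of $\nu_0^x$ for a time of order $T^2$. This bounds the overdamped KL progress from $\nu_0^x$ by the time average of $a$. A second use of~\eqref{eq:DV} turns KL progress from the tilted initialization into R\'enyi progress from the true one.

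For the converse, we tilt the overdamped path and run the lift from the tilted initialization.

\section{Proofs and further technical details}\label{sec:proofs}

Call a function \emph{regular} if it is measurable and bounded between two positive constants. It suffices to prove Theorems~\ref{thm:comparison} and~\ref{thm:converse} for $q>1$ and a regular initial density $f$. Indeed, the case $q=1$ for regular $f$ follows by letting $q\downarrow1$. For general $f$, let $f_n$ be $\min\{\max\{f,1/n\},n\}$, normalized. Every divergence in the two theorems is that of a density $\mathsf Af$, with $\mathsf A$ a Markov operator. For $q>1$ we have $\mathsf Af_n\to\mathsf Af$ in $L^q$. For $q=1$ the entropies converge by dominated convergence, since $\mathsf Af_n\le2\,(1+\mathsf Af)$ for large $n$.

\subsection{The tilted process}

Let $\mu_0=f\,\Pi$ with $f$ regular, and let $q>1$. For $0\le s\le T$, define
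\[
f_s=P_s^*f\,,\qquad g=f_T^{\,q-1}/\|f_T\|_q^q\,,\qquad g_s=P_{T-s}\,g\,,\qquad\nu_s=f_sg_s\,\Pi\,.
\]
The functions $f_s$ and $g_s$ are regular, uniformly in $s$. By H\"ormander's theorem, they are smooth in time and space for $0<s<T$. Put $H(s)=\KL(\nu_s\mm\Pi)$ and
\[
a_-(s)=\E_{\nu_s}|\nabla_v\ln f_s|^2\,,\qquad a_+(s)=\E_{\nu_s}|\nabla_v\ln g_s|^2\,,\qquad a=a_-+a_+\,.
\]

\begin{lemma}\label{lem:tilt}
The $\nu_s$ are the marginals of a solution of~\eqref{eq:ULD} with the additional force $2\gamma\nabla_v\ln g_s$, and $\Hv(\nu_s)\le a(s)$. Moreover, $a$ is integrable, and
\begin{align}
|H(s)-H(0)|&\le\gamma\int_0^Ta\qquad\text{for all }s\in[0,T]\,,\label{eq:Hvar}\\
\Ren_q(\mu_T\mm\Pi)&\le H(0)-q'\,\KL(\nu_0\mm\mu_0)-\frac\gamma q\int_0^Ta\,.\label{eq:tilt}
\end{align}
The inequalities~\eqref{eq:Hvar} and~\eqref{eq:tilt} also hold for~\eqref{eq:LD}, with $(\Pi,P,\gamma,\nabla_v)$ replaced by $(\pi,S,1,\nabla)$.
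\end{lemma}

\begin{proof}
Let $\mathbb P$ be the law of the stationary process $z_s=(x_s,v_s)$, and let $\D\mathbb Q=f(z_0)\,g(z_T)\,\D\mathbb P$. Then $\mathbb Q$ is a probability measure, and by the Markov property its marginals are the $\nu_s$. Its density process is $f(z_0)\,g_s(z_s)$, and It\^o's formula gives $\D g_s(z_s)=\sqrt{2\gamma}\,\langle\nabla_vg_s,\D B_s\rangle$. Girsanov's theorem yields the stated force, together with
\[
\D\ln g_s(z_s)=\gamma\,|\nabla_v\ln g_s|^2\,\D s+\sqrt{2\gamma}\,\langle\nabla_v\ln g_s,\D B_s^{\mathbb Q}\rangle\,.
\]
Since $\ln g_s$ is bounded, localization shows that $a_+$ is integrable and that $\Gamma(s):=\E_{\nu_s}\ln g_s$ satisfies $\Gamma'=\gamma a_+$. By martingale convergence, $\Gamma$ is continuous up to the endpoints. Reversing time and flipping the velocity exchanges the roles of $f$ and $g$. Hence $\Phi(s):=\E_{\nu_s}\ln f_s$ satisfies $\Phi'=-\gamma a_-$.

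We have $H=\Phi+\Gamma$, which gives~\eqref{eq:Hvar}. We also have $\Gamma(0)=\KL(\nu_0\mm\mu_0)$. The function $H-q'\Gamma=\Phi-\Gamma/(q-1)$ has derivative $-\gamma a_--\gamma a_+/(q-1)\le-\gamma a/q$. By the choice of $g$, its value at $T$ is $\Ren_q(\mu_T\mm\Pi)$. This proves~\eqref{eq:tilt}. The same argument applies to~\eqref{eq:LD}, which is reversible.

Finally, the Gaussian log-Sobolev inequality in $v$, for each fixed $x$, gives
\[
\Hv(\nu_s)\le\tfrac12\,\E_{\nu_s}|\nabla_v\ln(f_sg_s)|^2\le a(s)\,.\qedhere
\]
\end{proof}

\subsection{Acceleration towards measures of lower entropy}

The next lemma adapts~\cite{Lu,LiLu}. Its use of the Monge--Amp\`ere equation follows~\cite{CE}.

\begin{lemma}\label{lem:virial}
Suppose that on $[0,T]$
\[
\D x_s=v_s\,\D s\,,\qquad\D v_s=(-\nabla V(x_s)+F_s)\,\D s+\sqrt{2\gamma}\,\D B_s\,,\qquad\E\int_0^T|F_s|^2\,\D s<\infty\,,
\]
and that the marginals $\nu_s$ have uniformly bounded densities with respect to $\Pi$. Let $\sigma$ have a bounded density with respect to $\pi$. Put $W(s)=W_2(\nu_s^x,\sigma)$ and $\phi(s)=\|\E[F_s\mid x_s]\|_{L^2}$. Then, in the sense of distributions on $(0,T)$,
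\[
\tfrac12\,(W^2)''\le\KL(\sigma\mm\pi)-\KL(\nu_s^x\mm\pi)+2\,\Hv(\nu_s)+\tfrac\beta2\,W^2+\phi\,W\,.
\]
\end{lemma}

\begin{proof}
\textbf{Smoothing.} Fix $\epsilon>0$ and let $\tilde x_s=x_s+\epsilon\xi$, where $\xi\sim\Nor$ is independent of the process. Let $p$ be the density of $\epsilon\xi$. Then $\tilde x_s$ has the positive density $\varrho_s(y)=\E\,p(y-x_s)$. Define
\[
u_s(y)=\E[v_s\mid\tilde x_s=y]\,,\quad\Theta_s(y)=\cov(v_s\mid\tilde x_s=y)\,,\quad b_s(y)=\E[-\nabla V(x_s)+F_s\mid\tilde x_s=y]\,.
\]
It\^o's formula for $p(y-x_s)$ and $v_s\,p(y-x_s)$ gives
\[
\partial_s\varrho+\dv(\varrho u)=0\,,\qquad\partial_s(\varrho u)+\dv(\varrho\,uu^{\mathsf T}+\varrho\Theta)=\varrho b\,.
\]
It also shows that $s\mapsto\varrho_s$ and $s\mapsto\varrho_su_s$ are absolutely continuous with values in $C_b^1$. It follows that
\[
\partial_su+(u\cdot\nabla)u=w:=b-\dv(\varrho\Theta)/\varrho\,.
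\]
Differentiate $\varrho\Theta(y)=\E[(v_s-u(y))(v_s-u(y))^{\mathsf T}p(y-x_s)]$. The terms containing $\nabla u$ vanish, because $\E[(v_s-u(y))\,p(y-x_s)]=0$. Thus
\[
\frac{\dv(\varrho\Theta)}\varrho(y)=-\frac1\epsilon\,\E\bigl[(v_s-u(y))\,\langle v_s-u(y),\xi\rangle\bigm|\tilde x_s=y\bigr]\,.
\]
All moments of $v_s$, and the second moment of $\nabla V(x_s)$, are bounded uniformly in $s$. Therefore $\int_0^T\|w_s\|_{L^2(\varrho_s)}^2\,\D s<\infty$.

The field $u$ is locally Lipschitz in $y$ and belongs to $L^2(\varrho_s\,\D s)$. By~\cite[Proposition 8.1.8]{AGS}, the equation $\dot\chi_s=u_s(\chi_s)$ with $\chi_0\sim\varrho_0$ almost surely has a solution on $[0,T]$, and $\chi_s\sim\varrho_s$. The chain rule gives $\ddot\chi_s=w_s(\chi_s)$. So $\chi$ is an $H^2$ curve in the Hilbert space of square-integrable random vectors.

\textbf{The second derivative.} Let $\widetilde W(s)=W_2(\varrho_s,\sigma)$. Fix $s$, and let $\nabla\varphi$ be the Brenier map from $\varrho_s$ to $\sigma$. The convex function $\varphi$ is finite everywhere because $\varrho_s>0$. We couple $\chi_{s+h}$ and $\chi_{s-h}$ with $Y=\nabla\varphi(\chi_s)\sim\sigma$, and obtain
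\begin{align*}
\widetilde W^2(s+h)+\widetilde W^2(s-h)-2\widetilde W^2(s)
&\le2\,\E\langle\chi_s-Y,\chi_{s+h}+\chi_{s-h}-2\chi_s\rangle\\
&\qquad+\E|\chi_{s+h}-\chi_s|^2+\E|\chi_{s-h}-\chi_s|^2\,.
\end{align*}
As $h\to0$, the first and second difference quotients of $\chi$ converge to $\dot\chi$ and $\ddot\chi$ locally in $L^2$, and $\widetilde W$ is bounded. Hence $\frac12(\widetilde W^2)''$ is dominated, as a distribution, by any integrable function that dominates
\[
I(s):=\int\bigl(|u|^2+\langle y-\nabla\varphi(y),w\rangle\bigr)\,\varrho_s\,\D y
\]
for almost every $s$. We bound the two parts of $w$ separately.

\textbf{The covariance term.} The distributional Hessian of $\varphi$ is a positive semidefinite matrix-valued measure. It dominates its absolutely continuous part $A(y)\,\D y$. Integrate by parts against smooth cutoffs increasing to $1$ whose gradients tend to zero uniformly. The cutoff errors vanish because $|y-\nabla\varphi|\tr\Theta\in L^1(\varrho_s)$. Since $\Theta\succeq0$, we get
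\[
-\int\langle y-\nabla\varphi,\dv(\varrho\Theta)\rangle\,\D y\le\int\{\tr\Theta-\tr(A\Theta)\}\,\varrho_s\,\D y\,.
\]
The inequality $\lambda\ge1+\ln\lambda$, applied to the eigenvalues of $A\Theta$, gives $\tr(A\Theta)\ge d+\ln\det A+\ln\det\Theta$. The Monge--Amp\`ere equation $\varrho_s=\sigma(\nabla\varphi)\det A$ holds almost everywhere for the Lebesgue densities~\cite{McC}. Hence
\[
\int\varrho_s\ln\det A=\int\varrho_s\ln\varrho_s-\int\sigma\ln\sigma\,.
\]
Both entropies are finite, since the densities are bounded and have second moments.

Among laws with a given mean and covariance, the Gaussian is closest to $\Nor$ in KL divergence. So
\[
|u|^2+\tr\Theta-d-\ln\det\Theta\le2\,\KL\bigl(\mathrm{law}(v_s\mid\tilde x_s=y)\mm\Nor\bigr)\,.
\]
By data processing, the $\varrho_s$-average of the right-hand side is at most $2\,\Hv(\nu_s)$.

\textbf{The force term.} Let $\tilde y=\nabla\varphi(\tilde x_s)\sim\sigma$. By the independence of $\xi$ and then~\eqref{eq:semi},
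\begin{align*}
\int\langle y-\nabla\varphi,b\rangle\,\varrho_s\,\D y
&=\E\langle\tilde y-x_s,\nabla V(x_s)\rangle+\E\langle\tilde x_s-\tilde y,\E[F_s\mid x_s]\rangle\\
&\le\E_\sigma V-\E_{\nu_s^x}V+\tfrac\beta2\,(\widetilde W+\epsilon\sqrt d)^2+\phi\,\widetilde W\,.
\end{align*}
Here $V\in L^1(\pi)$, because $V$ is bounded below and $V(x)\le V(0)+\langle\nabla V(x),x\rangle+\frac\beta2|x|^2$.

\textbf{Conclusion.} Normalize $V$ so that $\pi=e^{-V}$. The estimates above give
\[
I(s)\le\KL(\sigma\mm\pi)-\Bigl(\int\varrho_s\ln\varrho_s+\E_{\nu_s^x}V\Bigr)+2\,\Hv(\nu_s)+\tfrac\beta2\,(\widetilde W+\epsilon\sqrt d)^2+\phi\,\widetilde W\,.
\]
As $\epsilon\downarrow0$, we have $\widetilde W\to W$ uniformly. The term in parentheses is uniformly bounded and increases to $\KL(\nu_s^x\mm\pi)$. The distributional inequality therefore passes to the limit.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comparison}}

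\begin{proposition}\label{prop:action}
There is a universal $c\in(0,1)$ such that, if $\gamma T\le1$ and $\beta T^2\le1$, the tilted process satisfies
\[
\bar a:=\frac1T\int_0^Ta\ \ge\ c\,\bigl\{H(0)-\KL(\nu_0^xS_{T^2}\mm\pi)\bigr\}\,.
\]
\end{proposition}

\begin{proof}
Write $\rho=\nu_0^x$, and let $\sigma$ have a bounded density with respect to $\pi$. We apply Lemma~\ref{lem:virial} with $F_s=-\gamma v_s+2\gamma\nabla_v\ln g_s$. Lemma~\ref{lem:tilt} and~\eqref{eq:speed} give
\begin{align*}
\phi(s)&\le\gamma\sqrt{2a(s)}+2\gamma\sqrt{a(s)}\le4\sqrt{a(s)}/T\,,\\
W(s)&\le\overline W:=W_2(\rho,\sigma)+T\sqrt{2\bar a}\,,\\
\KL(\nu_s^x\mm\pi)&=H(s)-\Hv(\nu_s)\ge H(0)-\bar a-a(s)\,.
\end{align*}
Since $\phi W\le2a+2\overline W^2/T^2$ and $\beta\le1/T^2$, we obtain
\[
\tfrac12\,(W^2)''\le\KL(\sigma\mm\pi)-H(0)+\bar a+5a(s)+3\overline W^2/T^2\,.
\]
Test this against a smooth $\omega\ge0$, compactly supported in $(0,T)$, with $\int\omega=1$, $\omega\lesssim1/T$ and $|\omega''|\lesssim1/T^3$. As $|\int\omega''W^2|\lesssim\overline W^2/T^2$, there is a universal $C_0\ge1$ such that
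\begin{align}\label{eq:prox}
H(0)-\KL(\sigma\mm\pi)\le C_0\,\bigl\{\bar a+W_2^2(\rho,\sigma)/T^2\bigr\}\,.
\end{align}
Now take $\sigma=\rho S_\theta$ with $\theta=T^2/(2C_0)$. The left-hand side of~\eqref{eq:prox} equals $\Hv(\nu_0)+\delta_\rho(\theta)$. By~\eqref{eq:length}, the transport term on the right is at most $\delta_\rho(\theta)/2$. Therefore $\Hv(\nu_0)+\delta_\rho(\theta)\le2C_0\bar a$. By~\eqref{eq:concave}, $\delta_\rho(T^2)\le2e^2C_0\,\delta_\rho(\theta)$. Hence $\Hv(\nu_0)+\delta_\rho(T^2)\le4e^2C_0^2\,\bar a$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Insert Proposition~\ref{prop:action} into~\eqref{eq:tilt}. With $\eta=c\gamma T/q\le1$, this gives
\begin{align*}
\Ren_q(\mu_T\mm\Pi)
&\le(1-\eta)\,\bigl\{\KL(\nu_0\mm\Pi)-q'\,\KL(\nu_0\mm\mu_0)\bigr\}\\
&\qquad+\eta\,\bigl\{\KL(\nu_0^xS_{T^2}\mm\pi)-q'\,\KL(\nu_0\mm\mu_0)\bigr\}\,.
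\end{align*}
By~\eqref{eq:DV}, the first bracket is at most $\Ren_q(\mu_0\mm\Pi)$. By data processing, $\KL(\nu_0\mm\mu_0)\ge\KL(\nu_0^xS_{T^2}\mm\mu_0^xS_{T^2})$. So~\eqref{eq:DV} bounds the second bracket by $\Ren_q(\mu_0^xS_{T^2}\mm\pi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

\begin{proof}
\textbf{A speed limit in KL divergence.} Let $\rho$ have a regular density with respect to $\pi$, and start the lift from $\rho$. Put
\[
m=\sup_{s\le T}\,\{\KL(\rho\mm\pi)-\KL(\rho\mathsf K_s\mm\pi)\}<\infty\,.
\]
By data processing, for almost every $s$ the law of $(x_s,\dot x_s)$ has KL divergence at most $\KL(\rho\mm\pi)$ from $\Pi$. Its velocity entropy is therefore at most $m$, and~\eqref{eq:speed} gives $W_2^2(\rho,\rho\mathsf K_s)\le2T^2m$ for $s\le T$. Apply~\eqref{eq:EVI} with $\sigma=\rho\mathsf K_s$ and $t=2T^2$, and take the supremum over $s$. This yields $m\le\delta_\rho(2T^2)+m/2$. By~\eqref{eq:concave}, we conclude that
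\begin{align}\label{eq:KLlimit}
\KL(\rho\mathsf K_T\mm\pi)\ge\KL(\rho\mm\pi)-4\,\delta_\rho(T^2)\,.
\end{align}

\textbf{Tilting the overdamped diffusion.} Apply Lemma~\ref{lem:tilt} to~\eqref{eq:LD} on $[0,T^2]$, started from $\mu$. Write $\rho_s=f_sg_s\,\pi$ for the tilted marginals, $\rho=\rho_0$, and $\mathcal A=\int_0^{T^2}a$. The curve $\rho_s$ solves the continuity equation with velocity field $\nabla\ln g_s-\nabla\ln f_s$. Hence
\[
W_2(\rho,\rho_s)\le T\sqrt{2\mathcal A}\,,\qquad\FI(\rho_s)\le2a(s)\,.
\]
Choose $s\in(0,T^2)$ with $a(s)\le\mathcal A/T^2$, and abbreviate $\delta=\delta_\rho(T^2)$. We use~\eqref{eq:Hvar}, then~\eqref{eq:HWI} for the pair $(\rho_s,\rho S_{T^2})$, and then~\eqref{eq:length}:
\[
\delta\le\mathcal A+W_2(\rho_s,\rho S_{T^2})\sqrt{\FI(\rho_s)}\le\mathcal A+\bigl(\sqrt{2\mathcal A}+\sqrt\delta\bigr)\sqrt{2\mathcal A}\le4\mathcal A+\delta/2\,.
\]
Thus $\delta\le8\mathcal A$.

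\textbf{Conclusion.} Let $G=\Ren_q(\mu\mm\pi)-\KL(\rho\mm\pi)+q'\,\KL(\rho\mm\mu)$, which is non-negative by~\eqref{eq:DV}. By~\eqref{eq:tilt},
\[
\Ren_q(\mu\mm\pi)-\Ren_q(\mu S_{T^2}\mm\pi)\ge G+\mathcal A/q\ge G+\delta/(8q)\,.
\]
On the other hand,~\eqref{eq:DV} and data processing give $\Ren_q(\mu\mathsf K_T\mm\pi)\ge\KL(\rho\mathsf K_T\mm\pi)-q'\,\KL(\rho\mm\mu)$. With~\eqref{eq:KLlimit}, this becomes
\[
\Ren_q(\mu\mm\pi)-\Ren_q(\mu\mathsf K_T\mm\pi)\le G+4\delta\le32q\,\{G+\delta/(8q)\}\,.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:profile}}

\begin{lemma}\label{lem:stage}
Consider one stage at scale $\tau$.
\begin{enumerate}
\item If $k\ge1$ and $\tau^2\ge k/\Lambda(k)$, the stage takes $\Ren_2(\cdot\mm\Pi)$ from $r$ to at most $\max\{4k,r-4k\}$.
\item If $\tau^2\ge\CPI$, the stage contracts the $L^2(\Pi)$ norm of mean-zero functions by a factor $e^{-7}$.
\end{enumerate}
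\end{lemma}

\begin{proof}
Let $T=(\tau^{-2}+\gamma^2+\beta)^{-1/2}$ and $\ell=\ell(\gamma,\tau)=\tau^2/(\gamma T^2)$. Then $T\le\tau$ and $T\le1/\gamma\le\ell$, so the stage contains at least $56\ell/(cT)$ consecutive blocks of length $T$. Theorem~\ref{thm:comparison} applies to each block with $q=2$ and $\eta=c\gamma T/2$. Note that $\eta T^2/\tau^2=cT/(2\ell)$.

For part 1, suppose that a block starts with divergence $r\ge4k$. The position marginal has divergence at most $r$. By Lemma~\ref{lem:profile},~\eqref{eq:LD} lowers $\Ren_2$ at speed at least $k/\tau^2$ while $\Ren_2\ge3k$. After time $T^2\le\tau^2$, its divergence is therefore at most $r-kT^2/\tau^2$. So the block lowers $\Ren_2$ by at least $ckT/(2\ell)$. Over the stage these decrements add up to more than $4k$, unless the divergence falls below $4k$ first.

For part 2, let $X$ be the $\chi^2$ divergence at the start of a block. The PI gives $\Ren_2(\mu_0^xS_{T^2}\mm\pi)\le\ln(1+e^{-2T^2/\tau^2}X)$. By Theorem~\ref{thm:comparison} and the concavity of the logarithm, the block multiplies $X$ by at most
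\[
1-\eta\,(1-e^{-2T^2/\tau^2})\le1-\frac{\eta T^2}{2\tau^2}\le\exp\Bigl(-\frac{cT}{4\ell}\Bigr)\,.
\]
The stage thus multiplies $X$ by at most $e^{-14}$. Applying this to densities $1+\epsilon h$ proves the claim for bounded mean-zero $h$, and these are dense among mean-zero functions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Let $\mathsf D$, $\mathsf M$ and $\mathsf U$ be the operators by which the three groups of stages act on densities, and let $\mathsf T=\mathsf U\mathsf M\mathsf D$.

\textbf{The first group.} Apply Lemma~\ref{lem:stage} with $k=2^J,\dots,2,1$ in turn. By induction, the divergence after the stage with index $k$ is at most $\max\{4k,r-4\cdot2^J\}$. Since $2^J\ge K/2$, every $f\ge0$ in $L^2(\Pi)$ satisfies
\begin{align}\label{eq:super}
\|\mathsf Df\|_2\le e^2\,\|f\|_1+e^{-K}\,\|f\|_2\,.
\end{align}
This is an analogue for~\eqref{eq:ULD} of the semigroup form of a super Poincar\'e inequality~\cite{Wang}.

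\textbf{The last group.} The adjoint $\mathsf U^*$ applies its stages in decreasing order of $j$, and $P_t$ is conjugate to $P_t^*$ by the velocity flip. So $\mathsf U^*$ also satisfies~\eqref{eq:super}. For $h\in L^2(\Pi)$, let $G=(\mathsf Uh-e^2\|h\|_2)_+$. Then
\[
\|G\|_2^2=\langle\mathsf U^*G,h\rangle_{L^2(\Pi)}-e^2\,\|h\|_2\|G\|_1\le e^{-K}\,\|h\|_2\|G\|_2\,.
\]
Hence $\mathsf Uh\le e^2\|h\|_2+G$, with $\|G\|_2\le e^{-K}\|h\|_2$.

\textbf{All three groups.} Let $f\ge0$ and $h=\mathsf M(\mathsf Df-\|f\|_1)$, so that $\mathsf Tf=\|f\|_1+\mathsf Uh$. Lemma~\ref{lem:stage} gives $\|h\|_2\le\varepsilon e^{-6}\|\mathsf Df\|_2$. We bound the term $e^2\|h\|_2$ using~\eqref{eq:super}, and we bound $\|G\|_2$ using $\|\mathsf Df\|_2\le\|f\|_2$. This yields
\begin{align}\label{eq:defect}
\bigl\|\bigl(\mathsf Tf-(1+\varepsilon/4)\,\|f\|_1\bigr)_+\bigr\|_2\le\varepsilon e^{-6}\,(e^2+1)\,e^{-K}\|f\|_2\le e^{-K}\|f\|_2\,.
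\end{align}

\textbf{Order $q$.} Now let $f=\frac{\D\mu_0}{\D\Pi}$. For $\lambda\ge0$ we have $\mathsf Tf\le\lambda+\mathsf T(f-\lambda)_+$ and $\|(f-\lambda)_+\|_1\le1$. So~\eqref{eq:defect} gives
\[
\|(\mathsf Tf-1-\varepsilon/4-\lambda)_+\|_2^2\le e^{-2K}\,\|(f-\lambda)_+\|_2^2\,.
\]
If $q=2$, take $\lambda=0$. If $q>2$, integrate against $\lambda^{q-3}\,\D\lambda$, noting that $\int_0^\infty(y-\lambda)_+^2\,\lambda^{q-3}\,\D\lambda$ is a constant multiple of $y_+^q$. In both cases
\[
\|(\mathsf Tf-1-\varepsilon/4)_+\|_q\le e^{-2K/q}\,\|f\|_q\le e^{R-2K/q}\le\varepsilon/4\,.
\]
Therefore $\Ren_q(\mu_{\mathrm{out}}\mm\Pi)=q'\ln\|\mathsf Tf\|_q\le2\ln(1+\varepsilon/2)\le\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mixing}}

\begin{proof}
\textbf{Upper bounds.} Lemma~\ref{lem:profile} gives $\CPI\le2\tau_*^2$. It also shows that along~\eqref{eq:LD}, $r'\le-\Lambda(r/2)\le-r/(2\tau_*^2)$ while $4\le r\le R$. Once $r\le4$, the PI brings $r$ below $1/4$ in a further time $O(\CPI)$.

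For~\eqref{eq:ULD}, use stages at the single scale $\tau=\sqrt2\,\tau_*$, with the friction~\eqref{eq:bestfriction}. Part 1 of Lemma~\ref{lem:stage}, applied with the powers of two $k\le R$ in decreasing order, gives $\Ren_2\le4$ after $1+\lfloor\log_2R\rfloor$ stages. By part 2, one more stage suffices.

\textbf{Lower bounds.} Fix $k\in[\ln2,R]$, and let $\psi$ be admissible in the definition of $\Lambda(k)$. The density $h=\psi/\|\psi\|_1$ satisfies $\|h\|_2^2\ge e^k$. So there is $s\in(0,1]$ for which $f=1-s+sh$ has $\|f\|_2^2=e^k$, that is, $\Ren_2(f\pi\mm\pi)=k$. Since $f\ge sh$, we have $\Dir(f)/\|f\|_2^2\le\Dir(\psi)$. Jensen's inequality for the spectral measure of $f$ gives $\|S_tf\|_2^2\ge e^{-2t\Dir(\psi)}\|f\|_2^2$.

From this initialization,~\eqref{eq:LD} therefore removes at most $2t\,\Dir(\psi)$ of the divergence in time $t$. If $V$ is convex, Theorem~\ref{thm:converse} shows that a lift removes at most $128\,t^2\,\Dir(\psi)$. To mix, a process must remove at least $k-1/4\ge k/2$. Optimizing over $\psi$ and $k$ gives $t_{\mathsf{LD}}(R)\ge\tau_*^2/4$ and $t_{\mathrm{lift}}(R)\ge\tau_*/16$.
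\end{proof}

\subsection{Proof of Corollary~\ref{cor:alg}}

\begin{proof}
Apply Theorem~\ref{thm:profile} with accuracy $\varepsilon^2/2$, using order $2q$ for part 1 and order $2$ for part 2. Take all scales equal to $\tau=(3\CLOI K^{2/\alpha-1})^{1/2}$, and use the constant friction $\gamma=\sqrt{\tau^{-2}+\beta}$. Then $\tau^2=\widetilde O_q(\mathfrak t)$, and the exact diffusion reaches this accuracy at a time $t=\widetilde O(\gamma\tau^2)$. Its marginals satisfy $\Ren_2(\mu_s\mm\Pi)\le R$. By the Cauchy--Schwarz inequality, every function $G\ge0$ therefore satisfies
\begin{align}\label{eq:com}
\E_{\mu_s}G\le(e^R\,\E_\Pi G^2)^{1/2}\,.
\end{align}

\textbf{Part 1.} Let $\hat\mu_t$ be the law of ULMC at time $t$, with $t/h$ an integer. As in~\cite[Section 6.4]{CELSZ} and~\cite{ZCLBE}, Girsanov's theorem and the Cauchy--Schwarz inequality give
\[
\Ren_{2q}(\hat\mu_t\mm\mu_t)\le\frac1{2\,(2q-1)}\ln\E\exp\Bigl(\frac{4q^2}\gamma\int_0^t|\nabla V(x_s)-\nabla V(x_{\lfloor s/h\rfloor h})|^2\,\D s\Bigr)\,.
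\]
The expectation is taken along the exact diffusion, and its finiteness implies Novikov's condition. The integral is at most $L^2h^2\int_0^t|v_s|^2\,\D s$. Put $\lambda=4q^2L^2h^2t/\gamma$ and suppose that $\lambda\le1/8$. By Jensen's inequality and~\eqref{eq:com}, the expectation is at most
\[
\sup_s\E\,e^{\lambda|v_s|^2}\le\sup_s\bigl(\E\,e^{|v_s|^2/8}\bigr)^{8\lambda}\le e^{4\lambda(R+d)}\,.
\]
Choosing $\lambda\asymp\varepsilon/(d+R)$ makes $\Ren_{2q}(\hat\mu_t\mm\mu_t)\le\varepsilon/4$. The weak triangle inequality~\cite{Mir} then gives
\[
\Ren_q(\hat\mu_t\mm\Pi)\le\tfrac32\,\Ren_{2q}(\hat\mu_t\mm\mu_t)+\Ren_{2q-1}(\mu_t\mm\Pi)\le\varepsilon\,.
\]
The number of iterations is $t/h=\widetilde O_q(L\gamma\tau^3\sqrt{(d+R)/\varepsilon})$, and $\gamma\tau=\sqrt{1+\beta\tau^2}$.

\textbf{Part 2.} Let $D(z)=d+|v|^2+|\nabla V(x)|^2/L$ for $z=(x,v)$. We use the following result~\cite[Theorem 2.3 and Proposition 3.1]{CCRZ}. Suppose that $\delta\le1/2$ and, for a universal $C$,
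\[
\gamma h\le1\,,\qquad h^2\le\frac1{CL\ln(1/\delta)}\,,\qquad h^3\le\frac\gamma{CL^2D(z)\ln(1/\delta)}\,.
\]
Then the time-$h$ transition of~\eqref{eq:ULD} from $z$ can be sampled within total variation distance $\delta$ using $O(\ln(1/\delta))$ gradient queries.

It remains to bound $D$. Integrating $e^{-V(x)+\langle\nabla V(x),u\rangle}\le e^{-V(x-u)+L|u|^2/2}$ over $x$ gives $\E_\pi e^{\langle\nabla V,u\rangle}\le e^{L|u|^2/2}$. Averaging over $u\sim\mathcal N(0,I_d/(2L))$ gives $\E_\pi e^{|\nabla V|^2/(4L)}\le2^{d/2}$. So $\E_\Pi e^{D/4}\le e^d$, and~\eqref{eq:com} shows that $D(z_s)\lesssim d+R+\ln(1/\delta)$ with probability at least $1-\delta$, for each $s$.

We also have $\gamma^2\le2L$, because $\beta\le L$ and $\CPI\ge1/L$. We may therefore take $1/h=\widetilde O((L^2(d+R)/\gamma)^{1/3})$. Couple the $N=t/h$ simulated steps with the exact ones, taking $\delta=\varepsilon/(4N)$. The coupling fails with probability at most $\varepsilon/2$, and by Pinsker's inequality $\mu_t$ is within $\varepsilon/2$ of $\Pi$. The query count is $\widetilde O(N)=\widetilde O((L\tau^2)^{2/3}(\gamma\tau)^{2/3}(d+R)^{1/3})$.
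\end{proof}

\section{Conclusion}\label{sec:conclusion}

On a log-concave target, time $T$ with momentum is worth time $T^2$ without it, from every initialization and in every R\'enyi divergence of finite order. This determines the convergence of the underdamped diffusion across the Lata\l{}a--Oleszkiewicz scale, and shows that it is essentially the fastest process with Gaussian velocities. Several questions remain.
\begin{itemize}
\item For convex $V$, the diffusion needs time $\widetilde O(\sqrt{\mathfrak t})$, whereas the query bound of Corollary~\ref{cor:alg} scales as $\mathfrak t^{2/3}$. Does an implementable Markov chain satisfy an analogue of Theorem~\ref{thm:comparison}?
\item Our comparison holds for each initialization over a single time window, while Theorem~\ref{thm:mixing} takes the worst case over initializations. We do not know whether the full mixing times can be compared for each initialization, or whether the logarithmic factors in Theorem~\ref{thm:mixing} are needed.
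\item Condition~\eqref{eq:semi} excludes non-convex potentials whose gradient is only H\"older continuous. These are covered for the overdamped diffusion in~\cite{CELSZ}, and it would be useful to have a comparison principle for them.
\end{itemize}

\begin{thebibliography}{CELSZ25}\small

\bibitem[AGS08]{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient flows in metric spaces and in the space of probability measures}. 2nd ed., Birkh\"auser, 2008.

\bibitem[BGL14]{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and geometry of Markov diffusion operators}. Springer, 2014.

\bibitem[Bob99]{Bob} S.~G.~Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} 27 (1999).

\bibitem[CLW23]{CLW} Y.~Cao, J.~Lu, and L.~Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.} 247 (2023).

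\bibitem[CCRZ26]{CCRZ} F.~Chen, S.~Chewi, A.~Rakhlin, and M.~S.~Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.

\bibitem[CLP99]{CLP} F.~Chen, L.~Lov\'asz, and I.~Pak. Lifting Markov chains to speed up mixing. \emph{STOC}, 1999.

\bibitem[CCBJ18]{CCBJ} X.~Cheng, N.~S.~Chatterji, P.~L.~Bartlett, and M.~I.~Jordan. Underdamped Langevin MCMC: a non-asymptotic analysis. \emph{COLT}, 2018.

\bibitem[CELSZ25]{CELSZ} S.~Chewi, M.~A.~Erdogdu, M.~Li, R.~Shen, and M.~S.~Zhang. Analysis of Langevin Monte Carlo from Poincar\'e to log-Sobolev. \emph{Found. Comput. Math.} 25 (2025). First posted on arXiv in December 2021.

\bibitem[Cor02]{CE} D.~Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.} 161 (2002).

\bibitem[EL26]{EL} A.~Eberle and F.~L\"orler. Non-reversible lifts of reversible diffusion processes and relaxation times. \emph{Probab. Theory Related Fields} (2026).

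\bibitem[GMT06]{GMT} S.~Goel, R.~Montenegro, and P.~Tetali. Mixing time bounds via the spectral profile. \emph{Electron. J. Probab.} 11 (2006).

\bibitem[Guo+26]{Guo} W.~Guo, B.~Yuan, Y.~He, J.~Liang, M.~Tao, and Y.~Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.

\bibitem[LO00]{LO} R.~Lata\l{}a and K.~Oleszkiewicz. Between Sobolev and Poincar\'e. In \emph{Geometric aspects of functional analysis}, Lecture Notes in Math. 1745, Springer, 2000.

\bibitem[LiL26]{LiLu} B.~Li and J.~Lu. Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics. arXiv:2605.25083, 2026.

\bibitem[Lu26]{Lu} J.~Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. Preprint, 2026.

\bibitem[LuL26]{LuLuo} J.~Lu and Y.~Luo. R\'enyi mixing bounds for kinetic samplers via $L^2$ hypocoercivity. arXiv:2611.03921, 2026.

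\bibitem[McC97]{McC} R.~J.~McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128 (1997).

\bibitem[Mir17]{Mir} I.~Mironov. R\'enyi differential privacy. \emph{IEEE Computer Security Foundations Symposium}, 2017.

\bibitem[Mit+26]{Mitra} S.~Mitra et al. Accelerated mixing time of randomized Hamiltonian Monte Carlo. Preprint, 2026.

\bibitem[OV00]{OV} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173 (2000).

\bibitem[SBC16]{SBC} W.~Su, S.~Boyd, and E.~J.~Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. \emph{J. Mach. Learn. Res.} 17 (2016).

\bibitem[VW19]{VW} S.~Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. \emph{NeurIPS}, 2019.

\bibitem[Vil09]{Vil09} C.~Villani. Hypocoercivity. \emph{Mem. Amer. Math. Soc.} 202 (2009).

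\bibitem[Wan00]{Wang} F.-Y.~Wang. Functional inequalities for empty essential spectrum. \emph{J. Funct. Anal.} 170 (2000).

\bibitem[Zha+23]{ZCLBE} M.~S.~Zhang, S.~Chewi, M.~Li, K.~Balasubramanian, and M.~A.~Erdogdu. Improved discretization analysis for underdamped Langevin Monte Carlo. \emph{COLT}, 2023.

\bibitem[ZS26]{ZS} H.~Zhou and T.~Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

\end{thebibliography}

\end{document}
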